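\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\pred}{\hat{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\title{Convex Optimization with Distributional Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned model usually predicts a distribution over solutions. Dinitz et al.\ showed that, given such a prediction $\pred$, a sorted array can be searched with $O(H(p)+\log\eta)$ comparisons. Here $H(p)$ is the entropy of the true distribution $p$, and $\eta$ is the earth mover's distance from $p$ to $\pred$. We extend this guarantee from binary search to general convex minimization. Our main algorithm minimizes a Lipschitz convex function on $\R^d$ with
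\[
O\big(d\,(H(p)+\log(\eta+2)+\log d)\big)
\]
first-order queries in expectation, where $\eta$ is measured in units of the desired accuracy. It knows neither $H(p)$ nor $\eta$, and its cost does not depend on how far apart the predicted solutions are. The bound is optimal for deterministic algorithms, apart from the term $d\log d$.

The algorithm uses function values, and we prove that this is necessary. With only a separation oracle, the direct analogue of a comparison, entropy and error \emph{multiply}. We give an algorithm that uses about $d\cdot H(p)\cdot\log\eta$ separation queries, and a nearly matching lower bound for randomized algorithms when $H(p)$ and $\log\eta$ are at most a small power of $d$. The two oracles have the same complexity in the classical worst case, so it is the prediction that separates them.
\end{abstract}

\section{Introduction}

An algorithm with predictions receives a guess about its input or its solution. It should be fast when the guess is good and keep its worst-case guarantee when the guess is bad~\cite{MV22}. In optimization, the standard guess is a \emph{warm start}: one point, believed to be near the optimum. But a generative model, or a log of past solutions, describes a distribution, which may have a very large number of modes that are far from one another. No single point represents it well.

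Dinitz, Im, Lavastida, Moseley, Niaparast and Vassilvitskii~\cite{DILMNV24} proposed to give the algorithm the whole distribution, and solved the case of binary search. If the target is drawn from $p$ and the prediction $\pred$ is at earth mover's distance $\eta$ from $p$, then $O(H(p)+\log\eta)$ comparisons suffice. This bound is a \emph{sum} of the cost of searching with a known distribution and the cost of recovering from one wrong point. They asked how other algorithms can be adapted to distributional predictions.

The counterpart of binary search in $\R^d$ is the cutting-plane method, which solves general convex problems. Both extreme cases are understood there as well. If $p$ is known, then cutting at centerpoints takes $O(d\,(H(p)+1))$ queries. From a single point at distance $\eta$, cutting at centers of gravity takes $O(d\log\eta)$ queries. Can we again pay only the sum?

The one-dimensional argument does not say. It uses the fact that a search range has two endpoints, from which local searches can be started. In $\R^d$, exponentially many predicted points can lie near the boundary of the search range, each needing a different correction. We show that the answer depends on what a query reveals.

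\subsection{Our Results and Contributions}

We consider the two standard oracles. A \emph{first-order} oracle returns the value and a subgradient of a convex function. A \emph{separation} oracle returns only a halfspace that contains the solution. Without predictions, or with a point prediction, both have complexity $\Theta(d\log\eta)$ at high accuracy, where $\eta$ is the initial distance to the solution~\cite{NY83}.

\paragraph{Main algorithm.} In Section~\ref{sec:alg} we give a deterministic first-order algorithm whose expected query complexity is $O(d\,(H(p)+\log(\eta+2)+\log d))$. For comparison, the direct extension of the best one-dimensional method pays $d^2\log\eta$ for the error (Section~\ref{sec:smooth}). The algorithm is also robust: if the target and the predicted points lie in a ball of radius $\rho\ge2$, it never uses more than $O(d\log(d\rho))$ queries. Section~\ref{sec:lower} shows that deterministic algorithms need both the term $d\,H(p)$ and the term $d\log\eta$.

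\paragraph{Without function values, the costs multiply.} For separation oracles, Section~\ref{sec:sep} gives an algorithm with expected query complexity $O(d\,(H(p)+1)\,L\log^2L)$, where $L=\log(d(\eta+4))$. We then show that the product is unavoidable. For every $\delta>0$ there is $c>0$ such that, for $\log^3d\le h,L\le d^c$, every randomized algorithm needs
\[
\Omega\big(d\,(hL)^{1-\delta}/\log^3 d\big)
\]
queries on some pair of distributions with $H(p)\le h$ and $\eta\le2^L$. So the additive bound fails by a polynomial factor for every method that uses only the cuts.

\paragraph{Portfolios of predictions.} Given $m$ predicted distributions, both algorithms compete with the best one, with $H(p)$ replaced by $H(p)+\log m$ (Section~\ref{sec:portfolio}). In particular, for $\eta\ge d$, a first-order method can use $\mathrm{poly}(\eta)$ warm starts, one of which is within distance $\eta$ of the optimum, at the asymptotic cost of using that one alone.

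\subsection{Other Related Work}

The closest work is~\cite{DILMNV24}, from which we take the model, the doubling schedule, and the transport argument of Lemma~\ref{lem:transport}. Dong~\cite{Dong26} obtained the optimal leading constants on the line by smoothing the prediction. Dinitz and Dong~\cite{DD26} obtained $O(H(p)+k\log\eta)$ on trees of pathwidth $k$, by reducing the boundary of the search range to two vertices. Megow, Stein and Verschae~\cite{MSV26} study search with partial information about the distribution, and Cui and Dinitz~\cite{CD26} study ski rental under earth mover's error.

Learned warm starts have been analyzed for matching~\cite{DILMV21} and discrete convex minimization~\cite{SO22}. Blum and Srinivas~\cite{BS25} treat the solver as a black box, and then competing with $m$ warm starts costs a factor of $m$. Centerpoints were developed as an optimization tool by Basu and Oertel~\cite{BO17}. Jiang~\cite{Jiang22} studies convex minimization when the minimizer lies exactly in a lattice.

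Our reweighting of the predicted points is a form of the leverage-score reweighting of Cohen et al.~\cite{CLMMPS15}, a relative of Forster's transform~\cite{Forster02}. It is known that such transforms give approximate centerpoints~\cite{Cher24,Forsterdec26}. What we exploit is that the weights can be chosen to decrease as points are deleted. The second phase of our main algorithm is in the spirit of ellipsoidal rounding~\cite{GLS88}. The set system in the separation lower bound is built from a Nisan--Wigderson design~\cite{NW94}. It is a variant of known constructions of graphs that split into large induced matchings~\cite{FLNRRS02,AMS12}.

\section{Preliminaries}

Let $B(x,r)$ be the closed Euclidean ball of radius $r$ around $x\in\R^d$, and put $n=d+1$. Logarithms are in base 2. An instance has a hidden \emph{target} $x\in\R^d$, and the algorithm may query any points of $\R^d$.

\begin{itemize}
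\item \textbf{First-order model.} The instance is a convex $1$-Lipschitz function $f:\R^d\to\R$ that is minimized at $x$. A query $y$ returns $f(y)$ and a fixed subgradient $\nabla f(y)$. The search ends at the first query with $f(y)\le f(x)+1$. As usual, the algorithm need not recognize this moment, since it can keep the best point seen so far.
\item \textbf{Separation model.} The search ends at the first query in $B(x,1)$. Any other query $y$ returns a fixed unit vector $u(y)$ with $\ip{u(y)}{x-y}\ge1$. For $d=1$ this is binary search.
\end{itemize}

A separation algorithm also works in the first-order model, with $u(y)=-\nabla f(y)/\|\nabla f(y)\|$.

The target is drawn from an unknown distribution $p$, and the algorithm is given a prediction $\pred$. Both have finite support. The points $c_1,\dots,c_N$ of the support of $\pred$ are the \emph{predicted points}. Let $C(x)$ be the supremum, over instances with target $x$, of the expected number of queries. The \emph{expected query complexity} is $\sum_x p(x)C(x)$. As in~\cite{DILMNV24}, we do not count computation between queries.

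We write $H(p)$ for the entropy of $p$. The earth mover's distance $\eta$ is the minimum of $\mathbb E\|x-c\|$ over couplings of $x\sim p$ and $c\sim\pred$. For a $G$-Lipschitz function and accuracy $\varepsilon$, rescaling replaces $\eta$ by $G\eta/\varepsilon$. The distance enters our upper bounds only through the following lemma.

\begin{lemma}\label{lem:transport}
Let $D_x$ be the least $r\ge0$ with $\pred(B(x,r))\ge p(x)/2$. Then $\sum_xp(x)D_x\le2\eta$.
\end{lemma}
\begin{proof}
The predicted mass at distance less than $D_x$ from $x$ is at most $p(x)/2$. So every coupling moves mass at least $p(x)/2$ from $x$ over a distance of at least $D_x$.
\end{proof}

We use three classical facts.
\begin{itemize}
\item Every finite Borel measure on $\R^d$ has a \emph{centerpoint}: a point such that every closed halfspace containing it has at least a $1/n$ fraction of the mass~\cite{Rado46}.
\item A hyperplane through the centroid of a convex body leaves at most a $1-1/e$ fraction of the volume on each side~\cite{Grunbaum60}.
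\item Every convex body $K\subset\R^d$ has $\vol(K-K)\le4^d\vol(K)$~\cite{RS57}.
\end{itemize}

\subsection{Smoothing the Prediction}\label{sec:smooth}

A natural first attempt follows Dong~\cite{Dong26}: add noise at all scales to the prediction, and then trust it. The noise has entropy of order $d\log\eta$, and each bit costs $d$ queries.

\begin{lemma}\label{lem:smooth}
There is a deterministic separation algorithm such that, for all $x$ and $r\ge0$,
\[
C(x)=O\Big(d\log\frac{2}{\pred(B(x,r))}+d^2\log(r+2)\Big).
\]
\end{lemma}
\begin{proof}
Draw $c\sim\pred$, draw $j\ge1$ with probability $2^{-j}$, and draw a uniform point of $B(c,2^j)$. Let $\nu$ be its distribution. Taking $j=\lceil\log(r+2)\rceil$ gives $\nu(B(x,1))\ge2^{-jn}\,\pred(B(x,r))$. Repeatedly query a centerpoint $y$ of what remains of $\nu$, and discard $\{z:\ip{u(y)}{z-y}\le0\}$. Each query removes at least a $1/n$ fraction of the remaining mass, and none of the mass of $B(x,1)$.
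\end{proof}

\subsection{Reweighting the Predicted Points}

The predicted points can lie at very different scales, so a few of them can determine the mean. We therefore scale down the influential points. Let $v_i=(c_i,1)\in\R^n$. Fix positive weights $w_i$ with sum 1 on some set of indices, and let $A$ range over its subsets. The next two lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:cap}
There are multipliers $\lambda^A_i\in[0,1]$, equal to zero for $i\notin A$, with the following properties. Write $\Sigma_A=\sum_iw_i(\lambda_i^A)^2v_iv_i^\top$.
\begin{enumerate}
\item[(a)] $(\lambda_i^A)^2v_iv_i^\top\preceq4n\Sigma_A$ for every $i$.
\item[(b)] The indices $i\in A$ with $\lambda_i^A<1$ have total weight at most $1/4$.
\item[(c)] If $A'\subseteq A$, then $\lambda^{A'}_i\le\lambda^A_i$ for every $i$. In particular $\Sigma_{A'}\preceq\Sigma_A$.
\end{enumerate}
\end{lemma}

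Let $\bar v_A=\sum_iw_i\lambda_i^Av_i$. A whole ellipsoid around this vector consists of approximate centerpoints.

\begin{lemma}\label{lem:deep}
Suppose that $w(A)\ge1/2$ and that $g\in\R^n$ satisfies $gg^\top\preceq\Sigma_A/(16n)$. Then $\bar v_A+g=\alpha\,(y,1)$ for some $\alpha>0$ and $y\in\R^d$. Every closed halfspace containing $y$ contains points $c_i$, $i\in A$, of total weight at least $1/(16n)$.
\end{lemma}

\section{Algorithm}\label{sec:alg}

We now work in the first-order model. The cost of the center-of-gravity method~\cite{Levin65,Newman65} on a convex body depends on how much $f$ varies on the body, and not on its diameter. So we look for a body $K$, possibly very long, on which $f$ is known to be small and which reaches the target after a moderate dilation. Every query helps with this. A large value discards predicted mass, and a small value gives a new point of $K$.

The algorithm runs in iterations with parameter $k=k_0,2k_0,4k_0,\dots$, where $k_0=\lceil\log(2d)\rceil$. To \emph{cut at $y$} means to discard all points $z$ with $\ip{\nabla f(y)}{z-y}\ge0$. Such points have $f(z)\ge f(y)$. An iteration has three phases.

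\begin{itemize}
\item \textbf{Bisection.} Start with $\pred$. For $nk$ steps, or until no mass remains, query a centerpoint of the remaining mass and cut there. Let $y_0$ be the query of smallest value, and set $\tau=f(y_0)+2^k$.

\item \textbf{Certification.} Set $Y=\emptyset$, declare all predicted points \emph{pending}, and run $k+1$ rounds, stopping early if no point is pending. At the start of a round, let $A$ be the pending set, let $w$ be $\pred$ conditioned on it, and let $S$ be the $n\times n$ zero matrix. While $w(A)>1/2$ and $\Delta=\Sigma_A/(16n)-S$ has a positive eigenvalue, do the following.
\begin{enumerate}
\item Choose $g$ such that $gg^\top\preceq\Sigma_A/(16n)$ and $\Delta-gg^\top$ has fewer positive eigenvalues than $\Delta$.
\item Write $\bar v_A\pm g=\alpha_\pm(y_\pm,1)$, and query $y_+$ and $y_-$.
\item If one of the two values exceeds $\tau$, cut $A$ at that point. Otherwise add $y_+,y_-$ to $Y$ and add $gg^\top$ to $S$.
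\end{enumerate}
If the loop ends with $w(A)>1/2$, declare the points of $A$ with $\lambda^A_i=1$ \emph{covered} and remove them from $A$. In either case, $A$ is the new pending set.

\item \textbf{Center of Gravity.} Let $K=\conv(Y\cup B(y_0,1))$ and
\[
Q=y_0+(8n^{3/2}+2^k)(K-K).
\]
For $14dk$ steps, query the centroid of what remains of $Q$ and cut there.
\end{itemize}

Step 1 is always possible. Two positive semidefinite matrices are simultaneously diagonalizable by congruence, so $\Sigma_A/(16n)=\sum_la_lb_lb_l^\top$ and $S=\sum_ls_lb_lb_l^\top$ for a basis $(b_l)$ and numbers $a_l,s_l\ge0$. By Sylvester's law of inertia, $\Delta$ has one positive eigenvalue for each $l$ with $a_l>s_l$. Take $g=\sqrt{a_l}\,b_l$ for such an $l$.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
For every target $x$ and every $r\ge0$, the algorithm has
\[
C(x)=O\Big(d\log\frac{d\,(r+2)}{\pred(B(x,r))}\Big).
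\]
Its expected query complexity is $O\big(d\,(H(p)+\log(\eta+2)+\log d)\big)$.
\end{theorem}

The main point is that Certification is short, however spread out the prediction is. The matrix $S$ describes the region where $f$ is known to be small, and it only grows during a round. The matrix $\Sigma_A$ describes the region still to be examined, and it only shrinks. So a direction in which $S$ has caught up never has to be revisited, and there are only $n$ directions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first count the queries in an iteration. Consider a round of Certification. By Lemma~\ref{lem:deep}, every cut removes weight at least $1/(16n)$ from $A$, so there are at most $8n$ cuts. By Lemma~\ref{lem:cap}(c), a cut does not increase the number of positive eigenvalues of $\Delta$. Every addition to $S$ decreases this number, so there are at most $n$ additions. A round therefore makes at most $18n$ queries, and the iteration makes $O(dk)$.

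We claim that the search is over by the end of any iteration with $\pred(B(x,2^k))\ge2^{-k}$. Suppose not. Call the predicted points in $B(x,2^k)$ \emph{good}. Their values are at most $f(x)+2^k$.

Bisection leaves mass at most $(1-1/n)^{nk}<2^{-k}$, so it discards a good point. Hence $f(y_0)\le f(x)+2^k$, and
\begin{equation}\label{eq:tau}
f(x)+2^k\le\tau\le f(x)+2^{k+1}.
\end{equation}

Every round of Certification at least halves the pending mass, either because $w(A)\le1/2$ or by Lemma~\ref{lem:cap}(b). So some good point $c_i$ is not pending at the end. Cuts in this phase discard only points of value greater than $\tau$, so by~\eqref{eq:tau} the point $c_i$ was covered. At that moment $\Sigma_A\preceq16nS$ and $\lambda_i^A=1$, and Lemma~\ref{lem:cap}(a) gives $v_iv_i^\top\preceq64n^2S$. Here $S=\sum_jg_jg_j^\top$ has at most $n$ terms. It follows that $v_i=\sum_j\beta_jg_j$ with $\|\beta\|_2\le8n$, and so $\|\beta\|_1\le8n^{3/2}$.

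Each $g_j$ has the form $\frac12\alpha_+(y_+,1)-\frac12\alpha_-(y_-,1)$ with $y_\pm\in Y$. The number $(\alpha_++\alpha_-)/2$ is the last coordinate of the vector $\bar v_A$ used in that step, so it is at most 1. Therefore $(c_i,1)=\sum_{y\in Y}\gamma_y\,(y,1)$ with $\sum_y|\gamma_y|\le8n^{3/2}$, and
\[
c_i-y_0=\sum_{y\in Y}\gamma_y\,(y-y_0)\in8n^{3/2}(K-K).
\]
Since $\|x-c_i\|\le2^k$ and $K-K$ contains the unit ball, we get $x\in Q$.

Finally, $K\subseteq Q$ and $f\le\tau$ on $K$. By~\eqref{eq:tau} and convexity, $f\le f(x)+1$ on the set
\[
K'=x+2^{-k-1}(K-x)\subseteq Q.
\]
Every query has value greater than $f(x)+1$, so no cut discards a point of $K'$. Since $n\le2^k$,
\[
\frac{\vol(Q)}{\vol(K')}\le\big(4\,(8n^{3/2}+2^k)\,2^{k+1}\big)^d\le2^{9dk}.
\]
But the last phase leaves at most a $(1-1/e)^{14dk}<2^{-9dk}$ fraction of $Q$. This contradiction proves the claim.

The first bound of the theorem follows because $k$ doubles. For the second, take $r=D_x$ and average over $x\sim p$. We have $\sum_xp(x)\log(2/p(x))=H(p)+1$. By Jensen's inequality and Lemma~\ref{lem:transport}, $\sum_xp(x)\log(D_x+2)\le\log(2\eta+2)$.
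\end{proof}

\subsection{Lower Bound}\label{sec:lower}

The error term is necessary by the classical bound of Nemirovski and Yudin~\cite{NY83}. For $\eta\ge d^2$, every deterministic algorithm needs $\Omega(d\log\eta)$ first-order queries on some instance with target in $B(0,\eta)$. This is the case where $p$ and $\pred$ are point masses. We show that the entropy term needs its factor $d$ as well.

\begin{theorem}\label{thm:entropy}
Let $d\ge8$ and let $h\ge6\log d$ be an integer. There is a distribution $p$ with $H(p)=h$ on which every deterministic first-order algorithm has expected query complexity $\Omega(dh)$, even when $\pred=p$.
\end{theorem}
\begin{proof}
Let $N=2^h$, $k=\lfloor d/2\rfloor$ and $T=\lfloor kh/16\rfloor$. Let $\gamma(t)=(t,t^2,\dots,t^d)$. For $S\subseteq[N]$ write $\phi_S(y)=\dist(y,\conv\gamma(S))$. Call $S'\subseteq S$ \emph{large} if $|S'|\ge(1-3/k)|S|$.

We claim that if $|S|\ge k^2$, then every $y$ has $\phi_{S'}(y)>0$ for some large $S'\subseteq S$. We may assume that $y\in\conv\gamma(S)$, so that $y$ lists the moments of a distribution. By Gaussian quadrature~\cite{Szego39}, some distribution supported within $k$ nodes $t_1<\dots<t_k$ has the same moments up to order $2k-1$. Some interval $(t_i,t_{i+1})$ contains at most $|S|/(k-1)$ elements of $S$. Removing these elements and the nodes leaves a large set $S'$. The polynomial
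\[
(t-t_i)(t-t_{i+1})\prod_{l\ne i,i+1}(t-t_l)^2
\]
has degree $2k-2$, so it is an affine function of $\gamma(t)$. This affine function is zero at $y$ and positive on $\gamma(S')$, which proves the claim.

The maximum of $\phi_{S'}(y)/(1+\|y\|)$ over large $S'\subseteq S$ is thus positive. It is continuous in $y$ and tends to 1 at infinity. So it is at least some $\beta\in(0,1)$ that depends only on $d$ and $N$. By decreasing $\beta$ we also ensure that $\phi_S(y)\le(1+\|y\|)/\beta$ for all $y$ and all nonempty $S$.

Take any $S_0\subseteq[N]$ with $|S_0|\ge N/2$. On the $t$-th query $y_t$, an adversary picks a large $S_t\subseteq S_{t-1}$ with $\phi_{S_t}(y_t)\ge\beta(1+\|y_t\|)$. It answers according to $F_t=\max_{1\le s\le t}\beta^{3s}\phi_{S_s}$. This is possible for $T$ steps, since $1-3/k\ge2^{-8/k}$ gives $|S_t|\ge2^{h/2-1}\ge k^2$. At $y_t$, all terms with $s>t$ are strictly smaller than the term with $s=t$. So $F_T=F_t$ near $y_t$, and all answers are correct for $F_T$. This function is convex and $1$-Lipschitz, has minimum value zero on $\gamma(S_T)$, and is at least $\beta^{3T+1}$ at every query.

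Now scale both space and values by $2\beta^{-3T-1}$, and let $p$ be uniform on the scaled copy of $\gamma([N])$. We have shown that every set containing at least half of the support has a point with $C(x)>T$. So more than half of the points have $C(x)>T$.
\end{proof}

\begin{corollary}
Let $d\ge8$, $\eta\ge1$, and let $h\ge0$ be an integer with $h+\log\eta\ge12\log d$. Over pairs with $H(p)\le h$ and error at most $\eta$, the optimal worst-case expected query complexity of deterministic first-order algorithms is $\Theta(d\,(h+\log\eta))$.
\end{corollary}

\section{Searching Without Function Values}\label{sec:sep}

A separation oracle never certifies that a point is nearly good, so the algorithm above is not available. We show that one local search can still eliminate a constant fraction of the predicted mass. We then show that, in general, this is close to the best possible.

\subsection{Algorithm for Separation Oracles}

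We run the center-of-gravity method around a weighted average of the predicted points. As points are eliminated, the average must move. The next lemma, proved in Appendix~\ref{app:proofs}, moves it rarely and in a way that preserves the progress made so far. Write $\cone(I)$ for the set of nonnegative combinations of the vectors $v_i$, $i\in I$.

\begin{lemma}\label{lem:chase}
Let $w$ be positive weights on $I_0$ with sum 1. Suppose that sets $I_0\supseteq I_1\supseteq\cdots$ with $w(I_t)\ge63/64$ are revealed one at a time. After seeing $I_t$ one can choose $q_t\in\R^n$ so that:
\begin{enumerate}
\item[(a)] $q_t\in\cone(I_t)$, and its last coordinate $\alpha_t$ lies in $[3/8,1]$;
\item[(b)] $q_{t-1}-q_t\in\cone(I_{t-1})$;
\item[(c)] $q_t\ne q_{t-1}$ for at most $n/2$ values of $t$.
\end{enumerate}
\end{lemma}

The \emph{search with radius $r$} proceeds in phases. Each phase starts with a set $I_0$ of surviving predicted points, initially all of them, and with $w$ equal to $\pred$ conditioned on $I_0$. Let $y_1,\dots,y_t$ be the queries made so far in the phase. For $q=(z,\alpha)\in\R^d\times\R_{\ge0}$ define
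\[
F_t(q)=\big\{\xi\in\R^d:\ \|\xi-z\|\le\alpha(r+1),\ \ \ip{u(y_s)}{\xi-\alpha y_s}\ge0\text{ for all }s\le t\big\}.
\]
Thus $F_t(v_i)$ is what the cuts leave of $B(c_i,r+1)$. Let $I_t$ be the set of $i\in I_0$ for which $F_t(v_i)$ contains a unit ball. For $t=0,1,\dots$ the phase does the following.

\begin{itemize}
\item \textbf{Query.} If $w(I_t)\ge63/64$, obtain $q_t$ from Lemma~\ref{lem:chase}. The next query $y_{t+1}$ is the centroid of $F_t(q_t)$ divided by $\alpha_t$.
\item \textbf{Restart.} Otherwise, begin a new phase with the surviving set $I_t$.
\end{itemize}

The full algorithm interleaves several searches. At time $t=1,2,\dots$ it makes one query for the algorithm of Lemma~\ref{lem:smooth}. It also makes one query for the search with radius $2^{2^j}$, for every $j\ge1$ such that $j^2$ divides $t$.

\subsection{Analysis for Separation Oracles}

\begin{theorem}\label{thm:sep}
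The search with radius $r$ has
\[
C(x)=O\Big(d\,\log(r+2)\,\log\frac2{\pred(B(x,r))}\Big).
\]
The full algorithm has expected query complexity $O\big(d\,(H(p)+1)\,L\log^2L\big)$, where $L=\log(d(\eta+4))$.
\end{theorem}
\begin{proof}
The definition gives $F_t(aq)=aF_t(q)$ for $a>0$, $F_t(0)=\{0\}$, and
\[
F_t(q)+F_t(q')\subseteq F_t(q+q').
\]
So for every $(z,\alpha)\in\cone(I_t)$, the set $F_t(z,\alpha)$ contains a ball of radius $\alpha$.

Let $V_t$ be the volume of $F_t(q_t)$ divided by that of the unit ball. Then $V_0\le(r+1)^d$, and $V_t\ge(3/8)^d$ by Lemma~\ref{lem:chase}(a). By part (b), $F_{t-1}(q_{t-1}-q_t)$ is nonempty. Hence $F_{t-1}(q_{t-1})$ contains a translate of $F_{t-1}(q_t)\supseteq F_t(q_t)$, and $V_t\le V_{t-1}$. If $q_t=q_{t-1}$, then the new cut passes through the centroid, so $V_t\le(1-1/e)V_{t-1}$. By part (c), a phase makes $O(d\log(r+2))$ queries.

Each phase multiplies the surviving predicted mass by less than $63/64$. A point $c_i\in B(x,r)$ always survives, because $B(x,1)\subseteq F_t(v_i)$. This proves the first bound.

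By time $t$, the full algorithm has made $O(t)$ queries and search $j$ has made $\lfloor t/j^2\rfloor$. For targets with $D_x\le2^L$ we use search $j=\lceil\log L\rceil$, which gives $C(x)=O(dL\log^2L\cdot\log(2/p(x)))$. For the other targets we use Lemma~\ref{lem:smooth} with $r=D_x$. Since $\log(D+2)/D$ decreases in $D$, Lemma~\ref{lem:transport} gives
\[
d^2\sum_{x:\,D_x>2^L}p(x)\log(D_x+2)\le d^2\cdot2\eta\cdot\frac{L+1}{2^L}=O(dL).
\]
Averaging over $x$ proves the second bound.
\end{proof}

\subsection{Lower Bound for Separation Oracles}

\begin{theorem}\label{thm:product}
For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $d$ and all integers $h,L\in[\log^3d,\,d^c]$. There is a prediction $\pred$ such that every deterministic or randomized separation algorithm has expected query complexity
\[
\Omega\big(d\,(hL)^{1-\delta}/\log^3d\big)
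\]
for some $p$ with $H(p)\le h$ and $\eta\le2^L$.
\end{theorem}

With $\delta=1/4$ and $h=L=\lfloor d^c\rfloor$, this is $d^{1+3c/2-o(1)}$. On the same distributions, Theorem~\ref{thm:main} needs only $O(d^{1+c})$ first-order queries.

The idea is as follows. The oracle tests a query in nearly $hL$ stages, and answers from the first stage that the query fails. A query can pass a stage by finding a secret coordinate, the \emph{key} of the stage. It can also pass by matching about $d/L$ secret numbers to $L/2$ bits each. Either way takes nearly $d$ queries.

There is room in $\R^d$ for the numbers of only about $L$ stages. So the stages share coordinates, and they make conflicting demands on them. The target is active on only a few coordinates of each stage, and it holds the key of every stage in which it still has a conflict. A key costs $\log d$ bits of entropy, so conflicts must be confined to about a $1/L$ fraction of the stages. The active coordinates must also be hard to guess. The following set system, constructed in Appendix~\ref{app:proofs}, has both properties.

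\begin{lemma}\label{lem:design}
For every $\delta\in(0,1)$ there is an integer $q\ge16$ such that the following holds for all integers $L\ge2$ and $1\le P\le h$. There are a set $Z$ with $|Z|\le(2L)^q$, an integer $R\in[PL,2PL]$, subsets $U_1,\dots,U_R\subseteq Z$ of size at least $|Z|/(2L)$, and elements $z[r]\in U_r$ for $z\in Z$ and $r\in[R]$, with two properties.
\begin{enumerate}
\item[(a)] If $z$ is uniform in $Z$, then $z[r]$ is uniform in $U_r$.
\item[(b)] Say that $z$ \emph{spoils} $r$ if $z[r']\in U_r$ for some $r'\ne r$. Each $z$ spoils at most $4(P-1)(hL)^\delta$ indices.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Apply Lemma~\ref{lem:design} with
\[
J=\lceil3\log d\rceil,\qquad P=\Big\lceil\frac{h}{8J(hL)^\delta\log d}\Big\rceil,
\]
and let $c=1/(5q)$. For large $d$, both $|Z|$ and $R$ are at most $\sqrt d$. Set
\[
s=\Big\lfloor\frac d{4|Z|}\Big\rfloor,\qquad\Lambda=\frac{2^L}d,\qquad\varepsilon=2^{-L/2},\qquad M=2^{2L},\qquad\theta_r=M^{2(R-r)+1}.
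\]
We use $\lfloor d/2\rfloor$ coordinates $\kappa_a$ of $\R^d$ for keys. For each $b\in Z$ we use one coordinate $\mu_b$ and $s$ coordinates $\pi_{b,1},\dots,\pi_{b,s}$. This takes at most $d$ coordinates.

\paragraph{The target.} The \emph{secrets} are uniformly random distinct keys $a_1,\dots,a_R\in[\lfloor d/2\rfloor]$ and independent uniform numbers $\xi_{r,b,l}\in[0,1]$, for $r\in[R]$, $b\in U_r$ and $l\in[s]$. Independently, draw $z^1,\dots,z^J$ uniformly and independently from $Z$. Let $\Gamma$ be the set of stages $r\in[R]$ spoiled by some $z^i$. Then $|\Gamma|\le h/(2\log d)$. The target $x$ is given by
\begin{align*}
\kappa_{a_r}(x)&=M\theta_r&&\text{for }r\in\Gamma,\\
\mu_b(x)=\Lambda,\quad\pi_{b,l}(x)&=\Lambda\,\xi_{r,b,l}&&\text{for }r\notin\Gamma,\ b\in\{z^1[r],\dots,z^J[r]\},
\end{align*}
and all its other coordinates are zero. If $r\notin\Gamma$, then $U_r$ contains no element $z^i[r']$ with $r'\ne r$. So $x$ is well defined, and
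\begin{equation}\label{eq:cone}
\pi_{b,l}(x)=\xi_{r,b,l}\,\mu_b(x)\qquad\text{for all }r\notin\Gamma,\ b\in U_r,\ l\in[s].
\end{equation}
Define the linear function
\[
\sigma_r=\frac1{d\theta_r}\sum_{a\notin\{a_1,\dots,a_{r-1}\}}\kappa_a.
\]
Then $\sigma_r(x)\ge0$ for all $r$, and $\sigma_r(x)\ge M/d\ge2\Lambda$ for $r\in\Gamma$.

Let $\hat x$ be $x$ with all coordinates $\pi_{b,l}$ set to zero, and let $\pred$ be the distribution of $\hat x$. We have $\|x-\hat x\|\le2^L$. The point $\hat x$ is determined by $z^1,\dots,z^J$ and $(a_r)_{r\in\Gamma}$, so it takes at most $d^{J+h/(2\log d)}\le2^h$ values.

\paragraph{The oracle.} A query $y$ goes through stages $r=1,\dots,R$ until it receives an \emph{answer}, which is a nonzero linear function $g$. Stage $r$ applies the following tests in order.
\begin{enumerate}
\item If $\kappa_a(y)>\theta_r$ for some $a\notin\{a_1,\dots,a_{r-1}\}$, say that $y$ \emph{names} the least such $a$. If $y$ names $a_r$, it passes the stage. If it names $a\ne a_r$, the answer is $g=\kappa_a$. If it names nothing, then $\sigma_r(y)\le1$ and we continue.
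\item Let $W=\{b\in U_r:\mu_b(y)\ge\Lambda/(2d)\}$. If $|W|\le|U_r|/2$, the answer is
\[
g=-\sigma_r-\sum_{b\in U_r\setminus W}\mu_b.
\]
\item For $b\in W$ and $l\in[s]$, let $\zeta_{b,l}$ be the point of $[0,1]$ closest to $\pi_{b,l}(y)/\mu_b(y)$. If $|\zeta_{b,l}-\xi_{r,b,l}|\le\varepsilon$ for all these pairs, then $y$ passes the stage. Otherwise take the first pair that fails, and let $\chi$ be the sign of $\zeta_{b,l}-\xi_{r,b,l}$. The answer is
\[
g=\chi\,(\pi_{b,l}-\zeta_{b,l}\,\mu_b)+\varepsilon\mu_b-\sigma_r.
\]
\end{enumerate}
The answer depends only on $y$ and the secrets, and it has norm $\|g\|<d$. Call it \emph{valid} if $g(y)-g(x)\ge d$. A valid answer implies that $\|y-x\|>1$ and that $-g/\|g\|$ is a legal reply. Our oracle gives this reply whenever $y$ has a valid answer. At all other points outside $B(x,1)$ it replies $(x-y)/\|x-y\|$.

\paragraph{Answers are almost always valid.} In test 1, we have $a\notin\{a_1,\dots,a_r\}$, so $g(x)\le\theta_r/M$, while $g(y)>\theta_r\ge M$. The answer is valid.

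In test 3, we have $\chi\,(\pi_{b,l}(y)-\zeta_{b,l}\mu_b(y))\ge0$. Indeed, this quantity is zero unless the ratio lies above 1, in which case $\chi=1$, or below 0, in which case $\chi=-1$. So $g(y)\ge\varepsilon\Lambda/(2d)-1\ge d$. If $r\notin\Gamma$, then~\eqref{eq:cone} gives
\[
g(x)\le\mu_b(x)\,\big(\varepsilon-|\zeta_{b,l}-\xi_{r,b,l}|\big)\le0.
\]
If $r\in\Gamma$, then $g(x)\le2\Lambda-\sigma_r(x)\le0$. In both cases the answer is valid.

In test 2, we have $g(y)\ge-1-\Lambda/2$. Also $g(x)\le-\Lambda$ if $r\in\Gamma$ or if some $z^i[r]$ lies outside $W$. So the answer can be invalid only if $z^i[r]\in W$ for every $i$. For a fixed query and fixed secrets, this has probability at most $2^{-J}\le d^{-3}$, by Lemma~\ref{lem:design}(a).

\paragraph{Stages are slow.} Fix the random bits of the algorithm, and define it arbitrarily on inconsistent replies. In the \emph{ideal run}, it receives $-g/\|g\|$ whether or not $g$ is valid. This run stops only when a query passes every stage. Let $\ell=\lfloor d/(100\log d)\rfloor$. Call stage $r$ \emph{quick} if one of the first $\ell$ queries to reach it passes it. We claim that this has probability at most $1/8$.

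Condition on the secrets of the earlier stages. The later stages play no role until a query passes stage $r$. Modify stage $r$ so that a query naming $a$ is answered by $\kappa_a$ even if $a=a_r$, and stop when a query passes the modified stage. The modified run is independent of $a_r$. So the probability that one of its first $\ell$ queries to reach stage $r$ names $a_r$ is at most $\ell/(\lfloor d/2\rfloor-R)=o(1)$. Until that happens, the two runs agree.

In the modified run, a query determines its answer unless it reaches test 3 of stage $r$. There it has at most $2s|Z|\le d$ possible answers. So the first $\ell$ queries to reach stage $r$ belong to a fixed set of at most $d^\ell\le2^{d/100}$ points. To pass, a fixed point must match at least $s|U_r|/2\ge d/(32L)$ independent uniform numbers to within $\varepsilon$. This has probability at most $(2\varepsilon)^{d/(32L)}\le2^{-d/96}$. A union bound proves the claim for large $d$.

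\paragraph{Conclusion of the proof.} By Markov's inequality, with probability at least $3/4$ at most half of the stages are quick. The ideal run then contains at least $T=\lfloor R\ell/2\rfloor\le d^2$ answers. This run is independent of $z^1,\dots,z^J$, so one of its first $T$ answers is invalid with probability at most $1/d$. Therefore, with probability at least $1/2$, the real run follows the ideal run for $T$ queries without ending. Averaging over the random bits, the expected cost on our random instance is at least
\[
T/2=\Omega(PL\cdot d/\log d)=\Omega\big(d\,(hL)^{1-\delta}/\log^3d\big).
\]

For each value of $\hat x$, choose one instance with this value whose expected cost is at least the conditional average. (Truncating all costs at $T$ keeps these averages finite.) Let $p$ be the distribution of the chosen target when $\hat x\sim\pred$. Then $H(p)\le H(\pred)\le h$, $\eta\le2^L$, and $\sum_xp(x)C(x)\ge T/2$.
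\end{proof}

\section{A Portfolio of Predictions}\label{sec:portfolio}

Suppose that we are given predictions $\pred_1,\dots,\pred_m$, at earth mover's distances $\eta_1,\dots,\eta_m$ from $p$. Our bounds depend only on the predicted mass near the target, so it is enough to average the predictions.

\begin{corollary}
The expected query complexity bounds of Theorems~\ref{thm:main} and~\ref{thm:sep} can be achieved with $H(p)+\log m$ in place of $H(p)$ and $\min_j\eta_j$ in place of $\eta$.
\end{corollary}
\begin{proof}
Run the algorithm on $\pred=\frac1m\sum_j\pred_j$, and define $D_x$ using the best of the predictions. Then $\pred(B(x,D_x))\ge p(x)/(2m)$ and $\sum_xp(x)D_x\le2\min_j\eta_j$. The averaging steps of both proofs go through with $\log(2m/p(x))$ in place of $\log(2/p(x))$.
\end{proof}

\section{Conclusion}

For convex minimization with a first-order oracle, the entropy of the solution and the error of the prediction contribute additively, just as they do for binary search. With a separation oracle they can multiply. So having good algorithms for known distributions and for point predictions does not, by itself, give an algorithm for distributional predictions whose cost is their sum.

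Several questions remain. We have bounded queries only, and it would be useful to have fast implementations that access $\pred$ through a generative model. The entropy lower bound in the first-order model applies only to deterministic algorithms. In the separation model, our bounds differ by a factor of $(hL)^\delta$ and logarithms when $h,L\le d^c$, and we have not determined the complexity for larger parameters.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
For a vector $\lambda$ with entries in $[0,1]$, let $\Sigma(\lambda)=\sum_iw_i\lambda_i^2v_iv_i^\top$. For $\varepsilon\ge0$, let $\mathcal L_\varepsilon(A)$ be the set of such vectors that vanish outside $A$ and satisfy
\[
\lambda_i^2v_iv_i^\top\preceq4n\,(\Sigma(\lambda)+\varepsilon I)\qquad\text{for all }i.
\]
This set is compact, contains zero, and is closed under coordinatewise maxima. So it has a greatest element $\lambda^{A,\varepsilon}$. Put $\lambda^A=\lambda^{A,0}$. Part (a) holds by definition, and (c) holds because $\mathcal L_0(A')\subseteq\mathcal L_0(A)$.

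For (b), let $\varepsilon>0$ and $\lambda=\lambda^{A,\varepsilon}$. The $i$-th constraint says that the number
\[
\rho_i=\lambda_i^2\,v_i^\top(\Sigma(\lambda)+\varepsilon I)^{-1}v_i
\]
is at most $4n$. If $i\in A$ and $\lambda_i<1$, then $\rho_i=4n$. Otherwise we could increase $\lambda_i$ slightly, which only relaxes the other constraints. Now
\[
\sum_iw_i\rho_i=\operatorname{tr}\big(\Sigma(\lambda)(\Sigma(\lambda)+\varepsilon I)^{-1}\big)\le n,
\]
so these indices have weight at most $1/4$. Let $\varepsilon\to0$ along a sequence on which $\lambda^{A,\varepsilon}$ converges and its set of entries equal to 1 is constant. The limit lies in $\mathcal L_0(A)$, so it is at most $\lambda^A$ in every coordinate. This gives (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deep}]
By Lemma~\ref{lem:cap}(b), the indices with $\lambda_i^A=1$ have weight at least $1/4$. So the last coordinate of $\bar v_A$ is at least $1/4$. The last diagonal entry of $\Sigma_A$ is at most 1, so the last coordinate of $g$ has absolute value at most $1/(4\sqrt n)<1/4$. Hence $\alpha>0$.

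Write the halfspace as $\{z:\ip{a}{(z,1)}\ge0\}$. Let $t_i=\lambda_i^A\ip a{v_i}$ and $\sigma^2=\sum_iw_it_i^2=a^\top\Sigma_Aa$. If $\sigma=0$, then every point with $\lambda_i^A=1$ lies in the halfspace. Otherwise, Lemma~\ref{lem:cap}(a) gives $|t_i|\le2\sqrt n\,\sigma$, and so
\[
\sum_iw_i|t_i|\ge\frac{\sigma}{2\sqrt n}.
\]
Since $y$ lies in the halfspace,
\[
\sum_iw_it_i=\ip a{\bar v_A}\ge-\ip ag\ge-\frac\sigma{4\sqrt n}.
\]
Adding the two inequalities gives $\sum_iw_i\max(t_i,0)\ge\sigma/(8\sqrt n)$. As $t_i\le2\sqrt n\,\sigma$, the indices with $t_i>0$ have weight at least $1/(16n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chase}]
The choice $q_t=\bar v_{I_t}$ would satisfy (a) and (b), but it can change at every step. We avoid most changes by shifting the weight of deleted points to the remaining ones. A \emph{state} is a pair $(A,e)$ with $A\subseteq I_0$ and $e\in[-1/2,1/2]^A$. Its vector and its potential are
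\[
q(A,e)=\sum_{i\in A}w_i(1+e_i)\lambda_i^Av_i,\qquad
\Phi(A,e)=\sum_{i\in A}w_ie_i^2+\frac{1-w(A)}{16}.
\]
By Lemma~\ref{lem:cap}(c), deleting indices from a state subtracts an element of $\cone(A)$ from its vector. Call a state \emph{tidy} if, for some $s\in\R^n$, all $i\in A$ satisfy $e_i=\ip s{\lambda_i^Av_i}$ and $|e_i|\le1/4$.

\emph{Tidying a state.} Given $(A,e)$, consider all states $(A',e')$ with $A'\subseteq A$ and $q(A,e)-q(A',e')\in\cone(A)$. By compactness, one of them has least potential, and this potential is at most $\Phi(A,e)$. We claim that this state is tidy. If $|e'_i|>1/4$, then deleting $i$ would lower the potential. So $e'$ is interior to its box, and it locally minimizes $\sum_iw_ie_i'^2$ among vectors giving the same $q(A',e')$. The Lagrange condition provides $s$.

\emph{Absorbing a small deletion.} Let $(A,e)$ be tidy, and let $D\subseteq A$ have $w(D)\le1/(32n)$. Put $u_i=\lambda_i^Av_i$ and
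\[
\Sigma'=\sum_{i\in A\setminus D}w_iu_iu_i^\top,\qquad b=\sum_{i\in D}w_i(1+e_i)u_i,\qquad s'=(\Sigma')^+b,
\]
where $(\Sigma')^+$ is the pseudoinverse. Lemma~\ref{lem:cap}(a) gives $\Sigma'\succeq\frac78\Sigma_A$, and then $u_iu_i^\top\preceq5n\Sigma'$ for all $i\in A$. So every $u_i$ lies in the range of $\Sigma'$, and $|u_i^\top(\Sigma')^+u_j|\le5n$. It follows that $\Sigma's'=b$ and
\[
|\ip{s'}{u_i}|\le\tfrac54\cdot5n\cdot w(D)\le\tfrac14\qquad\text{for all }i\in A.
\]
Set $e_i'=e_i+\ip{s'}{u_i}\in[-1/2,1/2]$. Then
\begin{equation}\label{eq:rerep}
q(A,e)=\sum_{i\in A\setminus D}w_i(1+e'_i)\lambda^A_iv_i.
\end{equation}
Using $e_i=\ip s{u_i}$, we also get
\begin{equation}\label{eq:pot}
\sum_{i\in A\setminus D}w_i(e_i'^2-e_i^2)=\ip{2s+s'}{b}=\sum_{i\in D}w_i(1+e_i)\big(2e_i+\ip{s'}{u_i}\big)\le\tfrac{15}{16}\,w(D).
\end{equation}

\emph{The strategy.} We maintain a tidy state $(A,e)$, starting from $(I_0,0)$, and let $q_t$ be its vector. If $w(A\setminus I_t)\le1/(32n)$, we keep the state. Then $q_t\in\cone(I_t)$ by~\eqref{eq:rerep} with $D=A\setminus I_t$.

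Otherwise we \emph{move}. Compute $e'$ for $D=A\setminus I_{t-1}$, which has weight at most $1/(32n)$. Restrict $e'$ to $A\cap I_t$, and tidy the resulting state. The new vector lies in $\cone(I_t)$. Equation~\eqref{eq:rerep} and Lemma~\ref{lem:cap}(c) give (b). By~\eqref{eq:pot}, the potential grows by at most
\[
\tfrac{15}{16}\,w(D)+\tfrac1{16}\,w(A\setminus I_t)\le w(A\setminus I_t).
\]

The sets $A\setminus I_t$ of different moves are disjoint, and their total weight is at most $1/64$. Each has weight greater than $1/(32n)$, which gives (c). It also follows that $\Phi\le1/64$ at all times, so $w(A)\ge3/4$. By tidiness and Lemma~\ref{lem:cap}(b), $\alpha_t\ge\frac34\,(\frac34-\frac14)=\frac38$. Finally, (b) gives $\alpha_t\le\alpha_0\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Choose $\beta\in(0,1/2]$ with binary entropy at most $\delta$, and let $q=\lceil2^{2/\beta}\rceil$. Put $a=\lceil\log L\rceil$, $a'=\lceil\log(hL)\rceil$ and $t=\lfloor\beta a'\rfloor$.

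A random function $[a]\to[q]$ agrees with a fixed one in more than $t$ places with probability at most $2^aq^{-t-1}\le2^{-a'}$. Since $P\le2^{a'}$, we can greedily choose $P$ functions, any two of which agree in at most $t$ places. (If $t\ge a$, they need not be distinct.) Let $C_1,\dots,C_P\subseteq[a]\times[q]$ be their graphs.

Let $Z=\{0,1\}^{[a]\times[q]}$, so $|Z|\le(2L)^q$. The indices $r$ are the $R=P2^a$ pairs $(k,\rho)$ with $k\in[P]$ and $\rho\in\{0,1\}^{C_k}$, in any order. Let $U_r$ be the set of strings equal to $\rho$ on $C_k$. It has size $|Z|/2^a\ge|Z|/(2L)$. Let $z[r]$ be $z$ with its entries on $C_k$ overwritten by $\rho$. Part (a) is immediate.

For (b), suppose that $z[r']\in U_r$, where $r=(k,\rho)$ and $r'=(k',\rho')\ne r$. Then $k'\ne k$, so nothing is spoiled if $P=1$. The string $z[r']$ agrees with $z$ on $C_k\setminus C_{k'}$. So $\rho$ differs from the restriction of $z$ to $C_k$ in at most $t$ places. For each $k$, the number of such $\rho$ is at most
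\[
\sum_{i\le t}\binom{a'}{i}\le2^{\delta a'}\le2(hL)^\delta.
\]
For $P\ge2$, the total is at most $2P(hL)^\delta\le4(P-1)(hL)^\delta$.
\end{proof}

\end{document}
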